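# Unit roots and cointegration for autoregressions with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying vector autoregression whose roots stay uniformly inside the unit circle is stable if its coefficients have bounded $p$-variation, however large $p$ is. This paper determines what remains true when some roots lie on the circle. For every unit root structure and every $p$, the worst-case growth of the impulse responses is identified up to a constant in the exponent. Its order depends only on $p$ and on the two largest orders of integration. For cointegrated systems of order one, boundedness is guaranteed exactly when the variation exponents $a$ of the adjustment space and $b$ of the cointegration space satisfy Young's condition $1/a+1/b>1$. Under this condition, a functional central limit theorem is established. Its limit agrees with the one suggested by the local long-run variances only if the cointegration space is constant. Young's condition is not needed if the adjustment space moves like a diffusion.

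**Keywords:** locally stationary process; $p$-variation; time-varying cointegration; Young integral

## 1 Introduction

Locally stationary modelling (Dahlhaus, 1997) rests on the idea that a system with changing coefficients can be understood by freezing them at each point in time. Mies (2023) showed that little regularity is needed for this, and developed a limit theory under bounded $p$-variation, which admits both jumps and rough continuous change. The leading example is the time-varying vector autoregression

$$X_{t,n}=A_n(\tfrac tn)X_{t-1,n}+\xi_{t,n}\in\mathbb R^d,\qquad t=1,\dots,n. \tag{1}$$

By Lemma C.8 of that paper, if the matrices $A_n(u)$ have spectral radius at most $\rho_0<1$, and their norms and $p$-variation are bounded, then the impulse responses decay geometrically, uniformly in $n$. Any finite $p$ will do.

Economic series are often modelled with roots on the unit circle, and the same question can be asked there. If every frozen model is, say, cointegrated of order one, does the process (1) behave like a cointegrated process? And does the value of $p$ begin to matter?

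In this paper, we answer both questions. Let $m_1\ge m_2$ be the two largest orders of integration among the distinct unit roots, with $m_2=0$ if there is only one. We show that the logarithm of the largest possible impulse response has the exact order $n^\gamma$, where

$$\gamma=1-\min\Big\{\frac1{1+(m_1-1)p},\ \frac2{(m_1+m_2)p}\Big\}. \tag{2}$$

The single exception is $(m_1,m_2,p)=(1,0,2)$, where the order is $\log n$. Thus a system which is never locally explosive may explode. Cointegration of order one tolerates $p<2$, seasonal unit roots tolerate only $p=1$, and higher orders of integration tolerate no $p$.

For cointegration of order one, $A_n(u)=I+\alpha(u)\beta(u)^T$, we obtain a finer result. The roughness of $\alpha$ may be traded against that of $\beta$, and the exact boundary is the condition of Young (1936) for the existence of $\int\alpha\,d\beta$. Under this condition we derive the Gaussian limit of $n^{-1/2}X_{\lfloor nu\rfloor,n}$. The common trends may be mean-reverting or explosive in the local-to-unity sense, although every frozen model has an exact unit root.

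Time-varying cointegration has been studied for finitely many breaks by Hansen (2003), and for smooth change by Bierens and Martins (2010) and Liao and Wang (2026), among others. Koop et al. (2011) propose a Bayesian model in which the cointegration space evolves randomly. The closest limit theorem is the time-varying Granger representation of Gao et al. (2023), who keep $\beta$ constant and take the other coefficients three times continuously differentiable. We let both spaces vary, and show that the form of their limit characterizes a constant cointegration space.

Products of slowly varying matrices are also the subject of adiabatic theory. For smooth coefficients, the kernel of our limit process is the parallel transport of Kato (1950); see Avron et al. (2012) for contracting evolutions. Some special values of (2) have known counterparts for differential equations. The exponent $1-1/p$ appears for oscillators with Hölder coefficients in Colombini et al. (1979), see also Cicognani (1999) for multiple roots. The exponent $1-1/m_1$ appears for smooth nilpotent generators in Joye (2007), and $p/(p+1)$ for two-dimensional canonical systems in Pruckner and Woracek (2022). Product integrals for $p<2$ are treated by Dudley and Norvaiša (1999). To our knowledge, the general formula (2), the sharp criterion with two exponents, and the limit theorems for rough coefficients are new.

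The unit root structure is held fixed over time, and estimation of the coefficients is not considered.

The paper is organized as follows. Section 2 introduces the model, Section 3 gives the growth rates, and Section 4 treats cointegration. All proofs are in Appendix A.

#### Notation

The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and weak convergence by $\Rightarrow$. For a function or sequence $f$, let $\|f\|_{p\text{-var}}^p=\sup\sum_i\|f(u_i)-f(u_{i-1})\|^p$, where the supremum is over all finite increasing sequences of arguments. We write $\|f\|_{p,[s,t]}$ for the $p$-variation on $[s,t]$, and $\Delta f_t=f_t-f_{t-1}$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences.

## 2 Model

We consider (1) with $X_{0,n}=0$. The noise is a centered locally stationary process in the sense of Mies (2023). That is, $\xi_{t,n}=G_n(\frac tn,\boldsymbol\epsilon_t)$, where $\boldsymbol\epsilon_t=(\epsilon_t,\epsilon_{t-1},\dots)$ has iid entries, and for some $q>2$, $p_0<\infty$ and $\rho<1$,

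$$\sup_u\|G_n(u,\boldsymbol\epsilon_0)-G(u,\boldsymbol\epsilon_0)\|_{L_q}\to0, \tag{A.1}$$

$$u\mapsto G_n(u,\boldsymbol\epsilon_0)\in L_q\ \text{ has norm and $p_0$-variation at most } C, \tag{A.2}$$

$$\|G_n(u,\boldsymbol\epsilon_0)-G_n(u,\tilde{\boldsymbol\epsilon}_{0,j})\|_{L_q}\le C\rho^j. \tag{A.3}$$

Here $\tilde{\boldsymbol\epsilon}_{0,j}$ is $\boldsymbol\epsilon_0$ with $\epsilon_{-j}$ replaced by an independent copy (Wu, 2005).

Put $\Sigma(u)=\sum_{h\in\mathbb Z}\operatorname{Cov}(G(u,\boldsymbol\epsilon_0),G(u,\boldsymbol\epsilon_h))$. Let $B$ be the centered Gaussian process with independent increments and $\operatorname{Cov}B(u)=\int_0^u\Sigma(v)\,dv$. Theorem 2.1 of Mies (2023) states that $n^{-1/2}\sum_{t\le nu}\xi_{t,n}\Rightarrow B(u)$ if $d=1$. For a step function $w$ with values in $\mathbb R^{1\times d}$, it applies to the kernel $w(u)G_n(u,\cdot)$ and yields

$$\frac1{\sqrt n}\sum_{t=1}^nw(\tfrac tn)\xi_{t,n}\Rightarrow\int_0^1w\,dB. \tag{3}$$

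We describe the unit roots by their Jordan structure, as in Bauer and Wagner (2012). Let $J$ be a real $k\times k$ matrix with all eigenvalues on the unit circle, where $1\le k\le d$ and $J\neq\pm I_d$. Let $\mathcal U(J)$ be the set of real $d\times d$ matrices similar to $J\oplus R$ for some $R$ of spectral radius less than one.

The order of integration $m(\lambda)$ at an eigenvalue $\lambda$ of $J$ is the size of its largest Jordan block. Listing one order for each distinct complex eigenvalue, we denote the two largest by $m_1\ge m_2$. If there is only one eigenvalue, we set $m_2=0$.

We assume that for a compact set $\mathcal K\subset\mathcal U(J)$, some $p\in[1,\infty)$ and some $M>0$,

$$A_n(u)\in\mathcal K\ \text{ for all } u,n,\qquad \sup_n\|A_n\|_{p\text{-var}}\le M. \tag{B.1}$$

All lower bounds use the set $\mathcal K_J=\{S(J\oplus0)S^{-1}:\|S-I\|\le\frac12\}$. With $A_t=A_n(\frac tn)$, the impulse responses and their maximal size are

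$$\Phi_n(t,s)=A_tA_{t-1}\cdots A_{s+1},\qquad \Gamma_n=\max_{0\le s\le t\le n}\|\Phi_n(t,s)\|.$$

Note that $X_{t,n}=\sum_{s=1}^t\Phi_n(t,s)\xi_{s,n}$. For white noise with identity covariance, this gives $c\Gamma_n^2\le\max_t\mathbb E\|X_{t,n}\|^2\le dn\Gamma_n^2$.

The following example can be solved explicitly.

**Example 1.** For real functions $f,g$ with $fg>-1$, let

$$A(u)=\frac1{1+f(u)g(u)}\begin{pmatrix}1\\ g(u)\end{pmatrix}\begin{pmatrix}1&f(u)\end{pmatrix}.$$

Each $A(u)$ has the eigenvalues $1$ and $0$. The frozen model has the cointegrating vector $(-g,1)^T$ and adjusts in the direction $(-f,1)^T$. With $f_t=f(\frac tn)$ and $g_t=g(\frac tn)$,

$$\Phi_n(t,s)\begin{pmatrix}1\\ g_s\end{pmatrix}=e^{L(s,t)}\begin{pmatrix}1\\ g_t\end{pmatrix},\qquad L(s,t)=\sum_{i=s+1}^t\log\frac{1+f_ig_{i-1}}{1+f_ig_i}. \tag{4}$$

If $g=-f=\tanh\phi$, then $A=(\cosh\phi,\sinh\phi)^T(\cosh\phi,-\sinh\phi)$. For every continuous $\phi$, it follows that

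$$\log\|\Phi_n(n,0)\|=\sum_{t=2}^n\log\cosh(\Delta\phi_t)+O(1).$$

This system explodes whenever the realized variance of $\phi$ diverges. If $\phi$ is a fractional Brownian motion with Hurst index $\chi<\frac12$, the right-hand side is $(\frac12+o_P(1))\,n^{1-2\chi}$.

## 3 Growth of the impulse responses

Let $\gamma$ be given by (2) and put $r_n=n^\gamma$, except that $r_n=1+\log n$ if $(m_1,m_2,p)=(1,0,2)$.

**Theorem 3.1.** *Let $p\in[1,\infty)$ and $M>0$.*

*(i) If (B.1) holds, then $\Gamma_n\le\exp(Cr_n)$, where $C$ depends only on $\mathcal K$, $p$ and $M$.*

*(ii) If $r_n\to\infty$, there are coefficients satisfying (B.1) with $\mathcal K=\mathcal K_J$ such that $\Gamma_n\ge\exp(cr_n)$ for all large $n$.*

The most common structures are listed below.

| Frozen model | $(m_1,m_2)$ | $\gamma$ | $\Gamma_n$ always bounded |
|---|---|---|---|
| I(1) | $(1,0)$ | $\max\{0,1-2/p\}$ | iff $p<2$ |
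| I(1) at several roots, e.g. seasonal | $(1,1)$ | $1-1/p$ | iff $p=1$ |
| I(2) | $(2,0)$ | $p/(p+1)$ | never |
| I(2) with seasonal I(1) | $(2,1)$ | $\max\{p/(p+1),1-2/(3p)\}$ | never |

The two terms in (2) come from different mechanisms. The first is attained by tilting one Jordan block back and forth at long intervals. The second, for $m_2\ge1$, is attained by a small oscillation at the difference of two unit root frequencies. In the last row of the table, the dominant mechanism changes at $p=2$. For $(m_1,m_2)=(1,0)$, growth comes instead from the area enclosed by the coefficient path, as the next section shows.

**Remark 1.** Autoregressions of higher order are covered by part (i) through their companion matrices. The examples in part (ii) have order one, and their coefficients depend on $n$, as (B.1) permits.

## 4 Time-varying cointegration

Now let $J=I_k$ with $k<d$. Then $\mathcal U(J)$ consists of the matrices $A=I+\alpha\beta^T$ of cointegration rank $d-k$ which satisfy the I(1) condition of Johansen (1995). Let $V(A)$ and $W(A)$ be the orthogonal projections onto

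$$\operatorname{ran}(A-I)^\perp=\operatorname{span}\alpha_\perp\qquad\text{and}\qquad\ker(A-I)^\perp=\operatorname{span}\beta,$$

respectively. They describe the adjustment space and the cointegration space without any normalization.

The I(1) condition makes $V+W$ invertible, and we put $H=(V+W)^{-1}$. The long-run impact matrix of the frozen model is

$$P=\lim_{j\to\infty}A^j=HV=\beta_\perp(\alpha_\perp^T\beta_\perp)^{-1}\alpha_\perp^T.$$

We allow the two spaces to have different regularities $a,b\in[1,p]$, and assume

$$\sup_n\|V(A_n)\|_{a\text{-var}}\le M,\qquad\sup_n\|W(A_n)\|_{b\text{-var}}\le M. \tag{B.2}$$

**Theorem 4.1.** *Put $\theta=\frac1a+\frac1b$ and $\Lambda_n=\sum_{j=1}^nj^{-\theta}$.*

*(i) If (B.1) and (B.2) hold, then $\Gamma_n\le\exp(C\Lambda_n)$, where $C$ depends only on $\mathcal K,p,a,b,M$.*

*(ii) If $\theta\le1$, then for every $M>0$ there are coefficients satisfying (B.1) and (B.2) with $\mathcal K=\mathcal K_J$ such that $\Gamma_n\ge\exp(c\Lambda_n)$ for all large $n$.*

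The impulse responses are therefore bounded if $\theta>1$. They may grow like a power of $n$ if $\theta=1$, and like $\exp(cn^{1-\theta})$ if $\theta<1$. The exponent $p$ does not enter this criterion, so the speed of adjustment may be as rough as in the stable case. If one of the two spaces has bounded variation, the other may have any finite exponent.

### 4.1 Common trends

To obtain a limit process, we assume that

$$\sup_u\|A_n(u)-A(u)\|\to0\quad\text{for a left-continuous function } A. \tag{B.3}$$

Write $P(u)=P(A(u))$, and likewise for $V,W,H$. For a partition $\pi=\{v=u_0<\dots<u_m=u\}$, let

$$|\pi|_A=\max_i\sup_{u_{i-1}<w\le u_i}\|A(w)-A(u_i)\|.$$

This can be made arbitrarily small, because $A$ is left-continuous and has finite $p$-variation.

**Theorem 4.2.** *Let (A.1)–(A.3) and (B.1)–(B.3) hold, with $\frac1a+\frac1b>1$. Then, for all $0\le v<u\le1$, the limits*

$$T(u,v)=\lim_{|\pi|_A\to0}P(u_m)\cdots P(u_1)=\lim_{n\to\infty}\Phi_n(\lfloor nu\rfloor,\lceil nv\rceil)$$

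*exist and agree. Moreover,*

$$\frac1{\sqrt n}X_{\lfloor nu\rfloor,n}\Rightarrow Z(u)=\int_0^uT(u,v)\,dB(v) \tag{5}$$

*in the sense of finite-dimensional distributions. If $A$ is continuous, (5) holds in the Skorokhod space.*

The increments of the model frozen at $v$ have the long-run covariance $P(v)\Sigma(v)P(v)^T$. Treating $\Delta X_{t,n}$ like a process that satisfies (A.1)–(A.3) would thus suggest the limit $\int_0^uP\,dB$. This is correct only in the situation considered by Gao et al. (2023).

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\Sigma(v)$ be positive definite for almost all $v$. Then $Z$ has the law of $u\mapsto\int_0^uP\,dB$ if and only if the cointegration space of $A(u)$ is constant on $(0,1]$. If instead the adjustment space is constant, then $Z(u)=P(u)B(u)$.*

### 4.2 Random coefficients

Parameters are often modelled as random walks. Their limiting paths have finite $p$-variation only for $p>2$, so they just fail Young's condition. The martingale structure compensates for this, and it is needed only for the adjustment space.

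**Theorem 4.4.** *Let (A.1)–(A.3) hold. Let $A_n=A$ be a $\mathcal K$-valued process, independent of the $\epsilon_i$ and adapted to a filtration satisfying the usual conditions. Suppose that its paths are Hölder continuous of some order $\chi>0$, and that $V(u)$ is an Itô process with bounded drift and diffusion coefficients. Put $T(u,v)=H(u)Y(u,v)$, where $Y$ solves the Itô equation*

$$Y(u,v)=V(v)+\int_v^udV(w)\,H(w)Y(w,v).$$

*Then $\Phi_n(\lfloor nu\rfloor,\lceil nv\rceil)\to T(u,v)$ in probability for $v<u$. Moreover, (5) holds for the finite-dimensional distributions, with $B$ independent of $A$.*

### 4.3 Further examples

**Example 2.** Let $f$ and $g$ in Example 1 be continuously differentiable. By (4), the limit is $Z=(1,g)^TZ_1$, where

$$dZ_1=-\frac{fg'}{1+fg}\,Z_1\,du+\frac{dB_1+f\,dB_2}{1+fg}.$$

The common trend is thus a near-integrated process (Phillips, 1987) with a time-varying coefficient. If $(f,g)$ runs through a closed loop, the effect of earlier shocks is multiplied by $\exp(-\oint f\,dg/(1+fg))$. The exponent is a weighted signed area of the loop. In physics, such factors are known as complex geometric phases (Garrison and Wright, 1988).

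**Example 3.** Theorem 4.2 fails at $\frac1a+\frac1b=1$, even if $\Gamma_n$ is bounded. Fix $\kappa\in\mathbb R$, let $N\to\infty$ with $N/n\to0$, and take

$$f(u)=-\kappa N^{-1/a}\cos(2\pi Nu),\qquad g(u)=\pi^{-1}N^{-1/b}\sin(2\pi Nu)$$

in Example 1. Then (B.1)–(B.3) hold with the constant limit $A=\operatorname{diag}(1,0)$. Uniformly in $s\le t$,

$$L(s,t)=-\sum_{i=s+1}^tf_i\,\Delta g_i+O(1/N)=\kappa\,\frac{t-s}n+O\Big(\frac1N+\frac Nn\Big).$$

By step (ii) of the proof of Theorem 4.2, the first coordinate converges to $\int_0^ue^{\kappa(u-v)}dB_1(v)$. The limiting coefficients therefore do not determine the limit process.

## Appendix A: Technical proofs

We drop the index $n$ from $\Phi_n$, $X_{t,n}$ and $\xi_{t,n}$. A sequence $A_1,\dots,A_n$ is identified with a left-continuous step function.

### A.1 Preliminaries

A *control* is a function $\omega(s,t)\ge0$ of integers $s\le t$ with $\omega(s,r)+\omega(r,t)\le\omega(s,t)$ for $s\le r\le t$. An example is $\|f\|^p_{p,[s,t]}$, and sums of controls are controls. Part (ii) of the next lemma is the point removal argument of Young (1936).

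**Lemma A.1.** *Let $\omega$ be a control.*

*(i) For $h>0$, the set $\{1,\dots,n\}$ splits into at most $1+\omega(1,n)/h$ disjoint integer intervals $[s,t]$ with $\omega(s,t)\le h$.*

*(ii) Suppose that $\|f_t-f_s\|\le\phi(\omega(s,t))$ and $\|g_t-g_s\|\le\psi(\omega(s,t))$ for all $s<t$, with $\phi,\psi$ nondecreasing. Then*

$$\Big\|\sum_{i=s+1}^t\Delta f_i\,(g_{i-1}-g_s)\Big\|\le\sum_{j=1}^{t-s-1}\phi\Big(\frac{2\omega(s,t)}j\Big)\psi\Big(\frac{2\omega(s,t)}j\Big).$$

*Proof.* (i) Having started an interval at $s$, start the next one at the first $t$ with $\omega(s,t)>h$. Superadditivity bounds the number of restarts.

(ii) For a partition $(t_l)$ of $[s,t]$, consider $\sum_l(f_{t_l}-f_{t_{l-1}})(g_{t_{l-1}}-g_s)$. If there are $j$ interior points, one of them satisfies $\omega(t_{l-1},t_{l+1})\le2\omega(s,t)/j$. Removing it changes the sum by $(f_{t_{l+1}}-f_{t_l})(g_{t_l}-g_{t_{l-1}})$. Once all interior points are removed, the sum is zero. ∎

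We use that the orthogonal projection onto $\ker L$ is locally Lipschitz among linear maps $L$ of fixed rank. Indeed, it is the Riesz projection of $L^TL$ at the isolated eigenvalue $0$.

**Lemma A.2.** *Each $A_0\in\mathcal U(J)$ has a neighborhood in $\mathcal U(J)$ on which $A=S(A)(J\oplus R(A))S(A)^{-1}$, where $S$ and $S^{-1}$ are bounded and Lipschitz, and $\|R(A)\|\le\rho<1$.*

*Proof.* Write $A_0=S_0(J\oplus R_0)S_0^{-1}$ with $\|R_0\|<1$, and split $S_0=(Z_0,Z_0')$ after $k$ columns. Since $J$ and $R$ have disjoint spectra, the space $\{Z\in\mathbb R^{d\times k}:AZ=ZJ\}$ has the same dimension for all $A\in\mathcal U(J)$. Let $Z(A)$ be the orthogonal projection of $Z_0$ onto this space.

Let $Q(A)$ be the Riesz projection of $A$ for a circle about $0$ with radius in $(\|R_0\|,1)$. The map $S(A)=(Z(A),Q(A)Z_0')$ is Lipschitz near $A_0$, and $S(A_0)=S_0$. It is therefore invertible nearby, and its last $d-k$ columns span the invariant subspace $\operatorname{ran}Q(A)$. The bound on $R(A)$ follows by continuity. ∎

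### A.2 Impulse responses under cointegration

On a compact set $\mathcal K\subset\mathcal U(I_k)$, the maps $V$, $W$, $H$ and $\Psi=WA$ are bounded and Lipschitz. We have $VA=V$ and $A(I-W)=I-W$, so that $\Psi=\Psi W$. The nonzero eigenvalues of $\Psi$ are stable eigenvalues of $A$. Lemma C.8 of Mies (2023), stated in the introduction, therefore gives

$$\|\Psi_t\cdots\Psi_{s+1}\|\le K\rho^{t-s} \tag{6}$$

under (B.1), with $K\geq 1$ and $\rho<1$ depending only on $\mathcal K,p,M$.

If $x_t=A_tx_{t-1}$, then $y_t=V_tx_t$ and $z_t=W_tx_t$ satisfy

$$y_t=y_{t-1}+\Delta V_t\,x_{t-1},\qquad z_t=\Psi_t(z_{t-1}+\Delta W_t\,x_{t-1}),\qquad x_t=H_t(y_t+z_t). \tag{7}$$

We bound this system without using any relation between its coefficients.

**Lemma A.3.** *Let $1\le a\le b<\infty$. Let $V_t,W_t,H_t,\Psi_t$, $1\le t\le n$, be arbitrary complex matrices such that (6) holds and $\|V\|_{a\text{-var}}$, $\|W\|_{b\text{-var}}$, $\|H\|_{b\text{-var}}$, $\max_t\|H_t\|$ are at most $M$. Then every solution of (7) satisfies*

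$$\|y_t\|+\|z_t\|\le e^{C\Lambda_n}(\|y_s\|+\|z_s\|),\qquad s\le t,$$

*where $C$ depends only on $a,b,M,K,\rho$.*

*Proof.* **Step (i): localization.** Define the control

$$\omega(s,t)=\|V\|^a_{a,[s,t]}+\|W\|^b_{b,[s,t]}+\|H\|^b_{b,[s,t]}+\frac{t-s}n,$$

and put $h=\varepsilon/\Lambda_n$ for a small constant $\varepsilon\in(0,1)$. Lemma A.1(i) gives $O(\Lambda_n/\varepsilon)$ intervals with $\omega\le h$, and a single step of (7) has bounded norm. It thus suffices to consider an interval $[s_0,t_0]$ with $\omega(s_0,t_0)\le h$, and to show that

$$\mu:=\max_{s_0\le t\le t_0}(\|y_t\|+\|z_t\|)\le C(\|y_{s_0}\|+\|z_{s_0}\|).$$

In the remainder of the proof, $C$ does not depend on $\varepsilon$.

**Step (ii): the stable part.** Put $e_t=\sum_{i=s_0+1}^t\rho^{t-i}\|\Delta W_i\|$. The convolution inequality gives $\sum_{t=s_0}^{t_0}e_t^b\le Ch$, and (6) gives

$$\|z_t\|\le K\rho^{t-s_0}\|z_{s_0}\|+C\mu e_t. \tag{8}$$

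Introduce a second control and a modulus,

$$\nu(s,t)=\frac{\omega(s,t)}h+\sum_{i=s}^{t-1}\Big(\rho^{i-s_0}+\frac{e_i^b+e_{i+1}^b}h\Big),\qquad\psi(r)=(hr)^{1/b}+r.$$

Then $\nu(s_0,t_0)\le C$. Abbreviating $\nu=\nu(s,t)$ for $s<t$, we obtain from (8) that

$$\|z_s\|+\|z_t\|\le C\mu\,\psi(\nu). \tag{9}$$

**Step (iii): the trend.** Let $\kappa=\max_{s<t}\|x_t-x_s\|/\psi(\nu(s,t))$, which is finite. We have

$$y_t-y_s=(V_t-V_s)x_s+\sum_{i=s+1}^t\Delta V_i\,(x_{i-1}-x_s).$$

Apply Lemma A.1(ii) with the control $\nu$ and the moduli $(hr)^{1/a}$ and $\kappa\psi(r)$. It bounds the last sum by $C\kappa\,[(h\nu)^\theta\Lambda_{t-s}+h^{1/a}\nu]$.

We claim that $(h\nu)^\theta\Lambda_{t-s}\le Ch\nu\Lambda_n=C\varepsilon\nu$. For $\theta\ge1$, this holds because $h\nu\le C$. For $\theta<1$, it follows from $\Lambda_{t-s}\le C(t-s)^{1-\theta}$, $t-s\le nh\nu$ and $n^{1-\theta}\le\Lambda_n$. Since $a\le b$ and $h\le\varepsilon$, we conclude that

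$$\|y_t-y_s\|\le C\mu(h\nu)^{1/b}+C\kappa\varepsilon^{1/a}\nu. \tag{10}$$

**Step (iv): conclusion.** We have $\|H_t-H_s\|\le(h\nu)^{1/b}$. Together with (9) and (10), this gives $\|x_t-x_s\|\le C(\mu+\kappa\varepsilon^{1/a})\psi(\nu)$. Hence $\kappa\le C\mu$ if $\varepsilon$ is small. Inserting this in (10) with $s=s_0$, and using (8), yields

$$\mu\le\|y_{s_0}\|+K\|z_{s_0}\|+C\varepsilon^{1/b}\mu.$$

The last term can be absorbed if $\varepsilon$ is small. ∎

*Proof of Theorem 4.1.* (i) We have $V(A^T)=I-W(A)$ and $W(A^T)=I-V(A)$. Transposing the matrices and reversing time thus exchanges $a$ and $b$ and preserves $\Gamma_n$. So we may assume $a\le b$. Then $H=(V+W)^{-1}$ has bounded $b$-variation, and Lemma A.3 applies.

(ii) Take the direct sum of Example 1 with $I_{k-1}\oplus0$, ordering the coordinates suitably, where

$$f(u)=-\varepsilon\sum_j2^{-j/a}\cos(2\pi2^ju),\qquad g(u)=\varepsilon\sum_j2^{-j/b}\sin(2\pi2^ju),$$

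and the sums run over $j\ge0$ with $2^j\le n/4$. These are the classical lacunary counterexamples to Young's inequality. As $\theta\le1$ forces $a,b>1$, the functions $f$ and $g$ have Hölder norms at most $C\varepsilon$, of orders $1/a$ and $1/b$. For small $\varepsilon$, the coefficients therefore lie in $\mathcal K_J$ and satisfy (B.1) and (B.2).

Since $g_0=g_n=0$, formula (4) gives

$$\log\Gamma_n\ge L(0,n)=\sum_{l\ge1}\frac{(-1)^l}l\sum_{i=1}^nf_i^l\,(g_i^l-g_{i-1}^l).$$

By orthogonality of the discrete Fourier basis, the term $l=1$ equals

$$\varepsilon^2\,\frac n2\sum_j2^{-j\theta}\sin(2\pi2^j/n)\ge2\varepsilon^2\sum_j2^{j(1-\theta)}\ge c\varepsilon^2\Lambda_n.$$

For $l\ge2$, summation by parts turns the inner sum into $-\sum_i(f_i^l-f_{i-1}^l)g_{i-1}^l$. The Hölder constants of $f^l$ and $g^l$ are at most $l(C\varepsilon)^l$. Lemma A.1(ii) with $\omega(s,t)=(t-s)/n$ bounds this sum by $Cl^2(C\varepsilon)^{2l}\Lambda_n$. Thus $L(0,n)\ge(c\varepsilon^2-C\varepsilon^4)\Lambda_n$, and it remains to fix $\varepsilon$ small. ∎

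### A.3 General unit root structures

If $(m_1,m_2)=(1,0)$, then $J=\pm I_k$. After a change of sign, Theorem 3.1 is then Theorem 4.1 with $a=b=p$. We exclude this case below.

We use a complex Jordan basis, closed under conjugation, in which the blocks of $J$ are $\lambda(I+N)$, where $N$ has ones on the superdiagonal. For $\eta\in(0,1]$, let $D$ be the diagonal matrix which equals $\operatorname{diag}(\eta^{i-(m+1)/2})_{i=1}^m$ on each Jordan block of size $m$, and the identity on the stable part. Write $\hat F=D^{-1}FD$, so that $\hat N=\eta N$.

We partition matrices into one group of indices for each distinct unit root, and one for the stable part. Assigning $m(\cdot)=1$ to the stable part, we have

$$\|\hat F_{\lambda\lambda'}\|\le\eta^{1-(m(\lambda)+m(\lambda'))/2}\,\|F_{\lambda\lambda'}\|. \tag{11}$$

*Proof of Theorem 3.1(i).* Cover $\mathcal K$ by finitely many neighborhoods from Lemma A.2. By Lemma A.1(i), time splits into a bounded number of intervals, on each of which $A_t$ stays in one neighborhood. So we may assume that

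$$A_t=S_t(J\oplus R_t)S_t^{-1},\qquad\|R_t\|\le\rho<1,\qquad\|\Delta S_t\|\le C\delta_t,$$

where $\delta_t=\|\Delta A_t\|$, and where $S_t=S(A_t)$ and $S_t^{-1}$ are bounded.

Take $\eta=n^{\gamma-1}$ and $\epsilon=c_0\eta^{m_1-1}$ for a small constant $c_0$. The definition of $\gamma$ gives

$$\epsilon^{-p}\le Cn\eta,\qquad n^{-1/p}\le\eta^{(m_1+m_2)/2}. \tag{12}$$

We have to show that $\log\Gamma_n\le Cn\eta$.

**Step (i): a moving basis.** By Lemma A.1(i), time splits into at most $C\epsilon^{-p}$ intervals on which $F_t=S_s^{-1}S_t-I$ satisfies $\|F_t\|\le\epsilon$, where $s$ is the first index of the interval. Let $F_t^\circ$ be the block diagonal part of $F_t$, and put

$$\tilde S_t=S_t(I+F_t^\circ)^{-1}=S_s(I+O_t),\qquad O_t=(F_t-F_t^\circ)(I+F_t^\circ)^{-1}.$$

The diagonal blocks of $O_t$ vanish. If $x_t=A_tx_{t-1}$, then $w_t=D^{-1}\tilde S_t^{-1}x_t$ satisfies $w_t=\hat Q_t(I+\hat E_t)w_{t-1}$, where

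$$Q_t=(I+F_t^\circ)(J\oplus R_t)(I+F_t^\circ)^{-1},\qquad E_t=\tilde S_t^{-1}\tilde S_{t-1}-I.$$

By (11), $\|\hat F_t^\circ\|\le c_0$. The matrix $\hat Q_t$ is block diagonal. For small $c_0$, its unit root blocks have norm at most $1+3\eta$, and its stable block has norm at most some $\rho_1<1$. Passing from $x$ to $w$ and back costs a factor $C/\epsilon$, whose logarithm is $O(n\eta)$ by (12).

**Step (ii): transitions between intervals.** If $t$ starts a new interval, then $I+E_t=S_t^{-1}S_{t-1}(I+F_{t-1}^\circ)^{-1}$. Hence $\|I+\hat E_t\|\le2(1+C\delta_t/\epsilon)$. Since $\log(1+x)\le1+x^p$, these factors together contribute at most

$$C\epsilon^{-p}\Big(1+\sum_t\delta_t^p\Big)\le Cn\eta$$

to the logarithm of the norm.

**Step (iii): steps within an interval.** Here $E_t=-(I+O_t)^{-1}\Delta O_t$, with $\|O_t\|\le C\epsilon$ and $\|\Delta O_t\|\le C\delta_t$. As $\Delta O_t$ has zero diagonal blocks, those of $E_t$ have norm at most $C\epsilon\delta_t$. By (11), the diagonal blocks of $\hat E_t$ have norm at most $C\delta_t$.

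Suppose that $m_2\ge1$. Then (11) gives $\|\hat E_t\|\le C\delta_t\eta^{1-(m_1+m_2)/2}$. Since $\sum_t\delta_t\le Mn^{1-1/p}$, these norms sum to $O(n\eta)$ by (12), as required.

Suppose now that $m_2=0$ and $m_1\ge2$. There are at most two groups of indices, and the off-diagonal blocks of $\hat E_t$ are bounded by $\kappa_t=C\delta_t\eta^{(1-m_1)/2}$. Consider a vector whose unit root and stable parts have norms $r_1$ and $r_2$. Its image under $\hat Q_t(I+\hat E_t)$ has squared norm at most

$$(1+3\eta)^2(1+C\delta_t)^2\big[(r_1+\kappa_tr_2)^2+\rho_1^2(r_2+\kappa_tr_1)^2\big].$$

Since $4\kappa_tr_1r_2\le(1-\rho_1^2)r_2^2+C\kappa_t^2r_1^2$, the bracket is at most $(1+C\kappa_t^2)(r_1^2+r_2^2)$.

It remains to sum $\delta_t$ and $\kappa_t^2$. As $m_1\ge2$ implies $\eta\ge n^{-1/p}$, we have $\sum_t\delta_t\le Mn\eta$. If $p\ge2$, then $\sum_t\kappa_t^2\le C\eta^{1-m_1}n^{1-2/p}$. If $p<2$, then $\sum_t\kappa_t^2\le C\eta^{1-m_1}\le C\epsilon^{-p}$. Both bounds are $O(n\eta)$ by (12). ∎

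*Proof of Theorem 3.1(ii).* We set the stable block to zero and give two constructions for the unit root part.

**Step (i): switching.** Let $m=m_1\ge2$ and $m_1>m_2$. The root of order $m_1$ is then real, so in a real basis $J$ has a block $\pm J_0$ with $J_0=I+N$ of size $m$. On this block, put $S=I+\epsilon E$, where $E$ has a single one in position $(m,1)$. Then $S^{-1}=I-\epsilon E$. Since the $(1,m)$ entry of $J_0^\ell$ is $\binom\ell{m-1}$,

$$\operatorname{tr}(J_0^\ell SJ_0^\ell S^{-1})=m-\epsilon^2\binom\ell{m-1}^2.$$

Choose $\epsilon=\sqrt{3m}\big/\binom\ell{m-1}$. The trace is then $-2m$, so the spectral radius of this product is at least $2$.

Let the block alternate between runs of $\ell$ copies of $\pm SJ_0S^{-1}$ and of $\pm J_0$, and keep the rest of $J$ fixed. The $p$-variation is at most $C\ell^{1-m}(n/\ell)^{1/p}$. It is at most $M$ if $\ell=\lceil C_1n^{1/(1+(m-1)p)}\rceil$ with $C_1$ large. Then

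$$\log\Gamma_n\ge\Big\lfloor\frac n{2\ell}\Big\rfloor\log2\ge c\,n^{1-1/(1+(m_1-1)p)}.$$

**Step (ii): resonance.** Let $m_2\ge1$. Write $J=(I+N)U$, where $U=\operatorname{diag}(\lambda_i)$ commutes with $N$. Choose Jordan blocks of sizes $m_1$ and $m_2$ belonging to different roots. Let $E$ be the zero-one matrix with ones at the two positions (last index of one block, first index of the other) and at the conjugate positions. The directed graph of $N+E$ contains a cycle. By the Perron–Frobenius theorem, $N+E$ has a real eigenvalue which is at least $1$.

Put $F_{ij}=1/(1-\lambda_i/\lambda_j)$ where $E_{ij}=1$, and $F_{ij}=0$ elsewhere. Then $F-UFU^{-1}=E$. Both $F$ and $U$ commute with conjugation, so they represent real matrices. Define

$$A_t=U^tA_0U^{-t},\qquad A_0=(I+\epsilon F)J(I+\epsilon F)^{-1},\qquad\epsilon=\eta^{(m_1+m_2)/2}=c_1n^{-1/p}.$$

Each $A_t$ is the conjugate of $J$ by $I+\epsilon U^tFU^{-t}$. Hence $\|A_t-J\|\le C\epsilon$, and (B.1) holds if $c_1$ is small.

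We have $\Phi(n,0)=U^n(A_0U^{-1})^n$. The positions of the entries of $F$ give $\epsilon\hat F=\eta F$, so that

$$D^{-1}A_0U^{-1}D=(I+\eta F)(I+\eta N)U(I+\eta F)^{-1}U^{-1}=I+\eta\,\big(N+E+O(\eta)\big).$$

By continuity of eigenvalues, the spectral radius is at least $1+\eta/2$ for large $n$. Hence $\log\Gamma_n\ge cn^{1-2/((m_1+m_2)p)}-C$.

In both constructions $\epsilon\to0$, so the matrices eventually lie in $\mathcal K_J$. If $m_1=m_2$, the second term attains the minimum in (2). If $m_2=0$ and $m_1\ge2$, the first term does. In all remaining cases both constructions are available. ∎

### A.4 Limit theorems

**Lemma A.4.** *Let $\frac1a+\frac1b>1$. There are $\sigma,C>0$ such that any two sequences $A_t,A_t'$ satisfying (B.1) and (B.2) have*

$$\max_{s\le t}\|\Phi(t,s)-\Phi'(t,s)\|\le C\delta^\sigma,\qquad\delta=\max_t\|A_t-A_t'\|.$$

*Proof.* As before, assume $a\le b$. Choose $\sigma\in(0,1)$ with $(1-\sigma)\theta>1$, and put $a'=a/(1-\sigma)$ and $b'=b/(1-\sigma)$. For any sequence $f$,

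$$\|f\|_{a'\text{-var}}\le\|f\|_{a\text{-var}}^{1-\sigma}\,(2\max_t\|f_t\|)^\sigma.$$

Hence the $a'$-variation of $V'-V$ and the $b'$-variations of $W'-W$ and $H'-H$ are at most $C\delta^\sigma$.

For $\zeta\in\mathbb C$, put $V^\zeta=V+\zeta(V'-V)$, and define $W^\zeta,H^\zeta,\Psi^\zeta$ likewise. Fix $s<t$ and a unit vector $x$. Solve (7) with these coefficients, starting from $y_{s+1}=V^\zeta_{s+1}x$ and $z_{s+1}=\Psi^\zeta_{s+1}x$. The solution $x_t(\zeta)$ is a polynomial in $\zeta$, with $x_t(0)=\Phi(t,s)x$ and $x_t(1)=\Phi'(t,s)x$.

Expanding the product shows that (6) remains valid, with $\rho+K\epsilon$ in place of $\rho$, if each factor is perturbed by at most $\epsilon$. So for a small $c$, Lemma A.3 applies with the exponents $a',b'$, uniformly on the disc $|\zeta|\le c\delta^{-\sigma}$. It shows that $\|x_t(\zeta)\|\le C$ on this disc. If the radius exceeds one, the Schwarz lemma gives $\|x_t(1)-x_t(0)\|\le C\delta^\sigma$. Otherwise $\delta^\sigma\ge c$, and the claim follows from Theorem 4.1. ∎

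We also need a standard moment bound. For deterministic matrices $c_i$,

$$\Big\|\max_{s<t\le r}\Big\|\sum_{i=s+1}^tc_i\xi_i\Big\|\,\Big\|_{L_q}\le C\Big(\sum_{i=s+1}^r\|c_i\|^2\Big)^{1/2}. \tag{13}$$

To see this, write $\xi_i=\sum_{j\ge0}[\mathbb E(\xi_i|\boldsymbol\epsilon_{i-j})-\mathbb E(\xi_i|\boldsymbol\epsilon_{i-j-1})]$. For fixed $j$, the brackets are martingale differences in $i$, with $L_q$ norm at most $C\rho^j$ by (A.3). Apply the inequalities of Doob and Burkholder, and sum over $j$.

*Proof of Theorem 4.2.* **Step (i): impulse responses.** The limit $A$ inherits (B.1) and (B.2). Given a partition $\pi$ of $[v,u]$, let $A_t'=A(u_i)$ for $\frac tn\in(u_{i-1},u_i]$. Then

$$\Phi'(\lfloor nu\rfloor,\lceil nv\rceil)=A(u_m)^{n_m}\cdots A(u_1)^{n_1},$$

where all $n_i\to\infty$. This product converges to $P(u_m)\cdots P(u_1)$. By Lemma A.4,

$$\limsup_{n\to\infty}\|\Phi(\lfloor nu\rfloor,\lceil nv\rceil)-P(u_m)\cdots P(u_1)\|\le C|\pi|_A^\sigma.$$

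Since $|\pi|_A$ can be arbitrarily small, both limits exist and agree.

**Step (ii): finite-dimensional distributions.** Let $w_n$ be deterministic row vector functions which are constant on each interval $(\frac{t-1}n,\frac tn]$ and converge to $w$ in $L_2[0,1]$. Approximate $w$ in $L_2$ by a step function, use (3) for that function, and bound the remainder by (13). This shows that

$$\frac1{\sqrt n}\sum_{t=1}^nw_n(\tfrac tn)\xi_t\Rightarrow\int_0^1w\,dB.$$

The weights of $X_{\lfloor nu\rfloor}$ are $v\mapsto\Phi(\lfloor nu\rfloor,\lceil nv\rceil)\mathbf 1(\lceil nv\rceil\le\lfloor nu\rfloor)$. They are bounded by Theorem 4.1, and converge almost everywhere to $T(u,v)\mathbf 1(v<u)$ by step (i). The Cramér–Wold device yields (5).

**Step (iii): tightness.** Let $A$ be continuous, and put $X^*=\max_t\|X_t\|$. As in (7),

$$W_tX_t=\Psi_t(W_{t-1}X_{t-1}+\Delta W_t\,X_{t-1})+W_t\xi_t.$$

Since $\max_t\|\Delta W_t\|\to0$, the bound (6) gives

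$$\max_t\|W_tX_t\|\le o(1)X^*+C\max_t\|\xi_t\|. \tag{14}$$

Fix $N$, put $t_j=\lfloor jn/N\rfloor$, and let $s=t_{j-1}\le t\le r=t_j$. Then

$$\Phi(r,t)X_t-\Phi(r,s)X_s=\sum_{i=s+1}^t\Phi(r,i)\xi_i. \tag{15}$$

Comparing with a constant sequence in Lemma A.4, we get $\|\Phi(r,t)-A_t^{r-t}\|\le\kappa_N$ for large $n$, where $\kappa_N\to0$ as $N\to\infty$. Moreover, $A_t^{r-t}-I=(A_t^{r-t}-I)W_t$ is bounded. Hence

$$\|\Phi(r,t)X_t-X_t\|\le\kappa_NX^*+C\|W_tX_t\|.$$

Combining this with (13), (14) and (15), we obtain

$$\max_j\max_{t_{j-1}\le t\le t_j}\|X_t-X_{t_{j-1}}\|\le(2\kappa_N+o(1))X^*+R_{N,n},$$

where $\|R_{N,n}\|_{L_q}\le C\sqrt n\,N^{1/q-1/2}+Cn^{1/q}$.

The grid values $X_{t_j}$ are $O_P(\sqrt n)$. Fixing one $N$ with $\kappa_N<\frac14$ therefore shows that $X^*=O_P(\sqrt n)$. Now let $n\to\infty$ and then $N\to\infty$ in the last display. This shows that $n^{-1/2}X_{\lfloor n\cdot\rfloor}$ is asymptotically equicontinuous. ∎

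*Proof of Corollary 4.3.* If the cointegration space is constant, the projections $P(u)$ have a common range, so $P(u)P(v)=P(v)$. Then $T(u,v)=P(v+)$, which equals $P(v)$ for all but countably many $v$. If the adjustment space is constant, they have a common kernel, so $P(u)P(v)=P(u)$ and $T(u,v)=P(u)$.

For the converse, note that $W(1)T(1,v)=0$, and hence $W(1)Z(1)=0$. If $Z(1)$ has the law of $\int_0^1P\,dB$, then $W(1)P(v)=0$ for almost all $v$. Thus $\ker W(v)=\operatorname{ran}P(v)\subset\ker W(1)$, and both spaces have dimension $k$. By left-continuity, $W(v)=W(1)$ for all $v\in(0,1]$. ∎

*Proof of Theorem 4.4.* Stop $A$ when its $\chi$-Hölder seminorm first exceeds $M$. This changes the path with a probability that vanishes as $M\to\infty$. We may thus assume that the seminorm is at most $M$. Then (6) holds with deterministic constants, and $\|\Delta W_t\|\le Cn^{-\chi}$.

Fix $v<1$ and a unit vector $x$, and put $s=\lceil nv\rceil+1$. The vectors $x_t=\Phi(t,s-1)x$ solve (7), starting from $y_s=V_sx$ and $z_s=\Psi_sx$. By (6),

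$$\|z_t\|\le C\rho^{t-s}+Cn^{-\chi}\max_{i<t}(\|y_i\|+\|z_i\|).$$

For large $n$, the maximum of the $\|z_i\|$ can be absorbed, which gives

$$\|z_t\|\le C\rho^{t-s}+Cn^{-\chi}\big(1+\max_{i<t}\|y_i\|\big). \tag{16}$$

For a predictable process $g$, the assumptions on $V$ and Doob's inequality give

$$\mathbb E\sup_{r\le u}\Big\|\int_0^rdV\,g\Big\|^2\le C\int_0^u\mathbb E\|g(w)\|^2\,dw. \tag{17}$$

Apply (16), (17) and Gronwall's lemma to the first equation in (7). This yields $\mathbb E\max_t\|y_t\|^2\le C$, uniformly in $v$ and large $n$. By (16), it follows that $n^{-1}\sum_t\mathbb E\|z_t\|^2\to0$.

Write $Y(w)=Y(w,v)x$ and $D_t=y_t-Y(\frac tn)$. Then $D_t-D_s=\int_{s/n}^{t/n}dV\,g_n$, where for $w\in(\frac in,\frac{i+1}n]$,

$$g_n(w)=H_iD_i+H_iz_i+\big[H_iY(\tfrac in)-H(w)Y(w)\big].$$

The last two terms tend to zero in $L_2(dw\otimes\mathbb P)$, the bracket by continuity and dominated convergence. Also $D_s\to0$ in $L_2$. By (17) and Gronwall's lemma, $\mathbb E\max_t\|D_t\|^2\to0$. Together with (16), this gives $\Phi(\lfloor nu\rfloor,\lceil nv\rceil)\to T(u,v)$ in $L_2$ for $v<u$.

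The second moments are bounded uniformly in $v$. By dominated convergence, the weights of $X_{\lfloor nu\rfloor}$ therefore converge in $L_2[0,1]$, in probability. Every subsequence has a further subsequence along which this convergence is almost sure. Along it, step (ii) of the proof of Theorem 4.2 applies conditionally on $A$, which proves (5). ∎
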